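# A Sharp Learning-Rate Threshold for Temporal Pooling in Dynamic Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Bayesian inference for dynamic random dot product graphs combines a least-squares loss with random walk priors whose node-specific scales are learned from the data. Two questions about this posterior have remained open: (1) whether it gains accuracy from a long series of networks, and (2) whether its forecast intervals are calibrated. We show that the first is governed by a phase transition. Each node has an explicit critical learning rate. Below all of these rates, the posterior contracts at a node-adaptive oracle rate. Above a positive fraction of them, it is no more accurate, in order, than embedding each network separately. Moderate degree heterogeneity is enough to put the default learning rate in the second phase. We construct a sandwich correction of the scale prior that removes the transition. When the latent positions are truly random walks, we also find the exact limits of the inferred scales and, for first-order walks, the exact coverage of long-horizon forecasts. A nominal 95% interval can cover with probability near 83%, and the correction restores the nominal level.

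*Keywords:* Dynamic Networks; Forecasting; Gibbs Posterior; Learning Rate; Phase Transition.

## 1 Introduction

A dynamic network records the relations among $n$ nodes at $m$ time points. The dynamic random dot product graph (RDPG) gives each node a latent trajectory and models edge probabilities as inner products. A single network carries limited information about a node, so the main reason to fit a dynamic model is to pool information over time.

Bayesian methods usually pool through Gaussian random walk priors (Sewell and Chen, 2015). Zhao et al. (2024) obtained near-minimax rates for such priors in dense networks, using a correctly specified likelihood raised to a power below one. Building on Xie and Xu (2020), Loyal (2025) replaced the likelihood by a least-squares loss, gave each node a half-Cauchy scale, and inferred the learning rate. The result, called the generalized Bayes dynamic adjacency spectral embedding (GB-DASE), is fast, needs no tuning, and produces forecast intervals.

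This article addresses two gaps in its theory. First, the existing contraction theorem requires $m=O(\log n)$, and in that range its bound is no smaller than the error attainable from one network. It therefore does not show that pooling occurs. Second, nothing is known about the inferred scales, which determine the width of the forecast intervals.

Our main contribution is a sharp criterion for pooling. Up to constants, an arbitrarily small margin and an oracle rate, the squared error of GB-DASE equals the single-network error times the fraction of nodes whose critical learning rate is exceeded. The result covers sparse networks, polynomially many time points, first- and second-order priors, and the default prior on the learning rate. Our second contribution is a corrected prior that attains the oracle rate on both sides of the threshold. Our last contribution is an exact calibration theory for the scales and the resulting forecasts.

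The mechanism is related to the minimal penalty phenomenon in regression (Birgé and Massart, 2007; Arlot and Bach, 2009). Sniekers and van der Vaart (2015) analyzed scale selection for a single, correctly specified Gaussian process regression. Krivobokova and Kauermann (2007) showed that likelihood-based smoothing tolerates moderate misspecification of the errors. Failures of Bayesian updating that a smaller learning rate can cure are described by Grünwald and van Ommen (2017) and, for static networks, by Labarthe (2026). The difficulty here is that $n$ smoothing problems are coupled through a nonconvex loss that is invariant under a separate rotation at every time point; see Dalla Riva (2026) on this ambiguity. We show that the rotations cannot be used to fit noise, which separates the marginal likelihood over nodes with exact leading constants.

Section 2 reviews the model and the posterior. Section 3 defines the critical learning rates and the corrected prior. Section 4 states the theoretical guarantees, and Section 5 discusses their limits. All proofs are in the supplementary material.

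## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The orthogonal group is $\mathcal O_d$, and $\Phi$ is the standard normal distribution function. Scalar functions act on symmetric matrices through their eigenvalues. A trajectory $(f_1,\dots,f_m)$ is identified with a vector $f\in\mathbb R^{md}$, and $Df$ is the vector of its $r$-th order differences. Throughout, $r\in\{1,2\}$ and limits are taken as $n\to\infty$. "With high probability" means with probability tending to one.

### 2.2 Background and Motivation

We observe symmetric hollow adjacency matrices $Y_1,\dots,Y_m$ with independent entries
$$Y_{ij,t}\sim\text{Bernoulli}(p_{ij,t}),\qquad p_{ij,t}=x_{0it}^\top x_{0jt}\qquad(i<j).$$
Let $X_{0t}\in\mathbb R^{n\times d}$ have rows $x_{0it}$, and put $P_t=X_{0t}X_{0t}^\top$. The edge variances are $v_{ij,t}=p_{ij,t}(1-p_{ij,t})$, and $\bar v$ is their average.

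Under the RW($r$) prior, the nodes are independent. The first $r$ positions of node $i$ are $N(0,\sigma_0^2I_d)$ with $\sigma_0$ fixed. Its $r$-th order differences are $N(0,\sigma_i^2I_d)$, and $\sigma_i$ is standard half-Cauchy. GB-DASE is the Gibbs posterior (Bissiri et al., 2016)
$$\Pi(dX,d\sigma\mid Y)\propto\exp\Big(-\frac\lambda4\sum_{t=1}^m\|Y_t-X_tX_t^\top\|_F^2\Big)\,\Pi(dX\mid\sigma)\,\Pi(d\sigma).\tag{1}$$
The factor $1/4$ makes the learning rate $\lambda$ a working precision for the edges. The *default posterior* of Loyal (2025, Section 3.4) treats $\lambda$ as unknown and multiplies the right side of (1) by $\lambda^{n(n+1)m/4}$ and a fixed gamma density. Forecasts are obtained by running the prior forward from a posterior draw.

We measure error by
$$\mathcal E(X)=\frac1m\sum_{t=1}^m\min_{W\in\mathcal O_d}\|X_t-X_{0t}W\|_F^2 .$$
The adjacency spectral embedding (ASE) $\hat X_t$ minimizes $\|Y_t-XX^\top\|_F$ separately at each time. Under the assumptions below, it has $\mathcal E=O_P(1)$. Pooling therefore means that $\mathcal E\to0$.

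## 3 Critical Learning Rates for Dynamic RDPGs

### 3.1 The Threshold

To motivate the definition, suppose every trajectory except that of node $i$ is known. Then (1) is approximately a Gaussian state-space model for node $i$. It assumes information $\lambda G_t$ at time $t$, while its score actually has variance $\lambda^2V_{it}$, where
$$G_t=X_{0t}^\top X_{0t},\qquad V_{it}=\sum_{j\ne i}v_{ij,t}\,x_{0jt}x_{0jt}^\top .$$
With $\omega(\theta)=\{2\sin(\theta/2)\}^{2r}$, define
$$L(x)=\frac1\pi\int_0^\pi\log\Big\{1+\frac x{\omega(\theta)}\Big\}d\theta,\qquad T(x)=xL'(x)=\frac1\pi\int_0^\pi\frac{x\,d\theta}{x+\omega(\theta)},$$
and
$$F_i(\sigma)=\sum_{t=1}^m\operatorname{tr}\big\{L(\lambda\sigma^2G_t)-\lambda\,T(\lambda\sigma^2G_t)\,G_t^{-1}V_{it}\big\}.\tag{2}$$
The first term is the penalty that the marginal likelihood charges for the scale $\sigma$. The second is the reward for fitting noise at that scale. The reward exceeds the penalty for some $\sigma$ exactly when $\lambda$ exceeds the *critical learning rate*
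$$\lambda_i^*=\inf_{x>0}\frac{\sum_t\operatorname{tr}L(xG_t)}{\sum_t\operatorname{tr}\{T(xG_t)G_t^{-1}V_{it}\}}.\tag{3}$$

### 3.2 Explicit Constants and an Example

The identity $\pi^{-1}\int_0^\pi\log|2\cosh w-2\cos\theta|\,d\theta=|\operatorname{Re}w|$ gives $L(x)=2\alpha$, where $x=4\sinh^2\alpha$ for $r=1$ and $x=4\sinh^2\alpha\tanh^2\alpha$ for $r=2$. Hence $\kappa_r^*=\inf L/T$ satisfies
$$\kappa_1^*=\inf_{\alpha>0}2\alpha\coth\alpha=2,\qquad\kappa_2^*=\min_{\alpha>0}\alpha(4\coth\alpha-2\tanh\alpha)\approx3.729 .$$
In general $\lambda_i^*\ge\kappa_r^*/\max_{j,t}v_{ij,t}$. For a static network with $d=1$, we have $\lambda_i^*=\kappa_r^*G/V_i$.

The default posterior selects $\lambda\approx1/\bar v$. Take $d=1$ and $x_{0it}=\sqrt\rho\,i/n$ with $\rho\to0$. Then $\lambda V_i/G=3i/n+o(1)$. One third of the nodes are above the threshold under the RW(1) prior, and none are under the RW(2) prior. If instead $x_{0it}=\sqrt\rho\,(i/n)^2$, the ratio is $(45/7)(i/n)^2+o(1)$, and a positive fraction of nodes is above the threshold under both priors.

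### 3.3 A Sandwich-Corrected Prior

Let $\hat G_t$ and $\hat V_{it}$ be $G_t$ and $V_{it}$ evaluated at the ASE. We propose multiplying the half-Cauchy density of $\sigma_i$ by $\exp\{-\hat\phi_i(\sigma_i)/2\}$, where
$$\hat\phi_i(\sigma)=\sum_{t=1}^m\operatorname{tr}\big\{T(\lambda\sigma^2\hat G_t)\,(\lambda\hat G_t^{-1}\hat V_{it}-I_d)\big\}.\tag{4}$$
In the spirit of Takeuchi's (1976) criterion, this removes the part of the reward in (2) that is due to the misspecified variance.

All the $\hat V_{it}$ can be computed from the third and fourth moments of the ASE in $O(nmd^4)$ operations. Afterwards, one evaluation of $\hat\phi_i$ costs $O(md)$. The correction affects only the update of the scalars $\sigma_i$, so it does not change the order of the cost of a Gibbs sweep.

## 4 Theoretical Guarantees

Write $x_{0it}=\sqrt\rho\,u_{it}$ with $\rho\le1$, and let $N=n\rho$ be the degree scale. We fix $d$ and a constant $C_0$, and assume the following.

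- **(A1)** $\|u_{it}\|\le C_0$ and $G_t\succeq(N/C_0)I_d$ for all $i$ and $t$.
- **(A2)** $N/\log n\to\infty$, $m\to\infty$, $m\le n^{C_0}$, and $\lambda$ is deterministic with $\lambda\rho\asymp1$.

The last condition says that $\lambda$ has the order of an edge precision. We measure the complexity of node $i$ by its best bias–variance trade-off,
$$K_i=\min\Big\{\frac mh+N\|f-u_i\|^2+Nh^{2r}\|Df\|^2:\ 1\le h\le m,\ \max_t\|f_t\|\le C_0\Big\},$$
and define the *oracle rate*
$$\epsilon_n=\frac1{nm}\sum_{i=1}^nK_i+\frac{\log n}m+\frac{\log n}n .$$
Taking $f=u_i$ gives $K_i\lesssim1+(m^{2r}N\|Du_i\|^2)^{1/(2r+1)}$ whenever the right side is at most $m$. This is the classical Sobolev rate for regressing the edges of node $i$ on known positions of the other nodes. For $r=1$ and dense networks, the first term of $\epsilon_n$ is the rate of Zhao et al. (2024), with a common bound on roughness replaced by an average over nodes.

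**Theorem 1.** *Assume (A1), (A2) and $\epsilon_n\to0$. Fix $\eta\in(0,1)$ and let*
$$\pi^+=\frac1n\#\{i:\lambda\ge(1+\eta)\lambda_i^*\},\qquad\pi^-=\frac1n\#\{i:\lambda>(1-\eta)\lambda_i^*\}.$$

*(a) There are constants $c,C>0$ such that, in probability,*
$$\Pi\big\{c\pi^+-C\epsilon_n\le\mathcal E(X)\le C(\pi^-+\epsilon_n)\ \big|\ Y\big\}\to1 .$$

*(b) If $\liminf\pi^+>0$, then for some $c>0$ the posterior means $\hat P_t$ of $X_tX_t^\top$ satisfy $m^{-1}\sum_t\|\hat P_t-P_t\|_F^2\ge cN$ with high probability.*

*(c) $(nm)^{-1}\sum_i\{F_i(\sigma_i)-\inf F_i\}\to0$ in posterior probability.*

*(d) If $\bar v\asymp\rho$, part (a) holds for the default posterior, with $\pi^\pm$ computed at $\lambda=1/\bar v$.*

Below the smallest critical rate, part (a) gives contraction at the oracle rate. Above a positive fraction of the critical rates, the error stays of order one even if the nodes never move and $m$ is any power of $n$. Thus the restriction on $m$ in Loyal (2025) cannot simply be dropped, even for independent edges. Part (b) shows that the point estimate also fails, since the ASE estimates $P_t$ with squared error $O_P(N)$.

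Part (c) identifies the scales at which the nodes overfit. For a static network with $d=r=1$, $F_i$ is minimized at $\lambda\sigma^2G=(2\lambda V_i/G-4)_+$, so the transition is continuous. For $r=2$, the minimizer jumps from zero to a positive value at the threshold.

The next theorem shows that the correction removes the transition.

**Theorem 2.** *Assume (A1) and (A2). Under the corrected prior (4), there is a constant $C$ such that $\Pi\{\mathcal E(X)\le C\epsilon_n\mid Y\}\to1$ in probability, whatever the values of $\lambda/\lambda_i^*$.*

We now turn to forecasting in the case most favorable to the method, where the positions really are random walks.

- **(B)** The first $r$ positions of node $i$ equal $\sqrt\rho\,\mu_i$, and its $r$-th order differences are $N(0,\tau_i^2I_d)$, independently over nodes and times, with $\tau_i\asymp\tau$. For some $c>0$, we have $\|\mu_i\|\le1/c$, $n^{-1}\sum_i\mu_i\mu_i^\top\succeq cI_d$ and $c\le\mu_i^\top\mu_j\le(1-c)/\rho$. Moreover,
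$$n\tau^2\to0,\qquad m(n\tau^2)^{1/(2r)}\gg(1+m/n)\log n,\qquad\tau^2m^{2r-1}\log n=o(\rho).$$

The three rate conditions say that pooling is useful, that the motion is detectable, and that the edge probabilities stay in $[0,1]$ with high probability. On the remaining event the data may be defined arbitrarily. The conditions hold, for example, if $\rho\asymp1$, $m=n$ and $\tau=n^{-r}$. Let $G$, $V_i$ and $\lambda_i^*$ now be computed at the initial positions, and put
$$\kappa_i=\lambda\,\frac{\operatorname{tr}(G^{1/(2r)-1}V_i)}{\operatorname{tr}(G^{1/(2r)})},\qquad q_i=\frac{2r-1}{2r-\kappa_i}.$$

**Theorem 3.** *Assume (A2), (B), and $\lambda\le(1-\eta)\min_i\lambda_i^*$ for a fixed $\eta>0$.*

*(a) For every $\varepsilon>0$, the fraction of nodes with $|\sigma_i^2/\tau_i^2-q_i|>\varepsilon$ tends to zero in posterior probability.*

*(b) Let $r=1$ and $k\asymp m$. Let $\mathrm{cov}_{ij}$ be the probability, over the trajectories and the data, that the equal-tailed forecast interval for $p_{ij,m+k}$ with nominal level $2\Phi(z)-1$ covers its target. Then*
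$$\binom n2^{-1}\sum_{i<j}\big|\mathrm{cov}_{ij}-\{2\Phi(z\sqrt{q_{ij}})-1\}\big|\to0,\qquad q_{ij}=\frac{q_i\tau_i^2\|\mu_j\|^2+q_j\tau_j^2\|\mu_i\|^2}{\tau_i^2\|\mu_j\|^2+\tau_j^2\|\mu_i\|^2}.$$
*The same formula holds for intervals for the change $p_{ij,m+k}-p_{ij,m}$ at every horizon $1\le k\lesssim m$.*

*(c) Under the corrected prior, (a) and (b) hold with $q_i=1$, without any condition on $\lambda/\lambda_i^*$.*

Even below the threshold, the uncorrected posterior recovers a node's volatility only if $\kappa_i\to1$. No single learning rate achieves this when the $\kappa_i$ differ across nodes. For $r=1$, $q_i$ diverges as a hub approaches the threshold and tends to $1/2$ for nodes of low degree. For such nodes, a nominal 95% interval has coverage near $2\Phi(1.96/\sqrt2)-1\approx0.83$. The corrected intervals have asymptotically exact coverage.

## 5 Discussion

In a parametric Gibbs posterior, the learning rate mainly sets the width of credible sets. Once smoothing scales are learned, it also decides whether the posterior pools at all. For dynamic RDPGs, we located this transition exactly, showed that the default method can lie on either side of it, and gave a correction of the same computational order.

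Our results assume independent edges and degrees that grow faster than $\log n$. They do not describe the window $\lambda/\lambda_i^*\to1$, and we have not optimized the logarithmic terms in $\epsilon_n$. Theorem 3(b) does not cover RW(2) forecasts or short-horizon intervals for the level $p_{ij,m+k}$. The latter also depend on the posterior spread of $X_m$, which (4) does not adjust. Finally, we analyze the posterior (1) itself. The sampler of Loyal (2025) replaces the quartic diagonal terms of the loss by quadratic ones, and we have not treated that variant.

---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Additional Notation

Throughout, $\delta>0$ is fixed and small, and $n$ is large. The constants $c,C$ do not depend on $\delta$, while $C_\delta$ may. Sections A.1–A.3 use only (A1) and (A2).

Let $U_t$ have rows $u_{it}$. Put $E_t=Y_t-\mathbb EY_t$, $\gamma=\lambda\rho$, and
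$$y_{it}=\sqrt n\,x_{it},\qquad a_{it}=\sqrt N\,u_{it},\qquad s_i=n\sigma_i^2,\qquad A_s=D^\top D/s,$$
$$H_t=\frac\lambda nG_t,\qquad\zeta_{it}=\frac\gamma{\sqrt N}\sum_jE_{ij,t}u_{jt},\qquad\Psi_{it}=\operatorname{Cov}(\zeta_{it})=\frac{\lambda^2}nV_{it}.$$
Dropping the index $t$ means stacking vectors or forming block diagonal matrices. Thus $cI\preceq H\preceq CI$ and $\Psi_i\preceq CI$. Define
$$\chi(s)=m\min(1,s^{1/(2r)}),\qquad\ell(s)=\sum_t\operatorname{tr}L(sH_t),$$
$$R_s(H_t)=T(sH_t)H_t^{-1}=\frac1\pi\int_0^\pi\{\omega(\theta)I_d/s+H_t\}^{-1}d\theta .$$
We regard $F_i$ and $\hat\phi_i$ as functions of $s$, so that $F_i(s)=\ell(s)-\sum_t\operatorname{tr}\{R_s(H_t)\Psi_{it}\}$.

As $x\to0$, we have $T(x)\sim c_rx^{1/(2r)}$ with $c_r>0$, and $L(x)\sim2rT(x)$. Hence $\ell(s)\asymp m\log(1+s^{1/(2r)})\gtrsim\chi(s)$. For matrices with spectra in $[c,C]$, the resolvent identity gives
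$$\|R_s(H_t)\|\le C\frac{\chi(s)}m,\qquad\|R_s(H_t)-R_s(\tilde H_t)\|\le C\frac{\chi(s)}m\|H_t-\tilde H_t\|.\tag{S.1}$$

Let $\Omega_i=\{\max_t\|\zeta_{it}\|\le C\sqrt{\log n}\}$ and $\Omega=\{\max_t\|E_t\|\le C\sqrt N\}\cap\bigcap_i\Omega_i$. Then $\mathbb P(\Omega)\to1$. This follows from Bernstein's inequality and the bound $\mathbb P(\|E_t\|\ge C\sqrt N+x)\le ne^{-cx^2}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

A *frame* is a matrix $W=\operatorname{diag}(W_1,\dots,W_m)$ with $W_t\in\mathcal O_d$. Given a frame, let $z_i=Wy_i-a_i$, and let $Z_t$ have rows $z_{it}$. Then
$$X_tX_t^\top-P_t=\frac\rho{\sqrt N}S_t(z),\qquad S_t(z)=U_tZ_t^\top+Z_tU_t^\top+\frac{Z_tZ_t^\top}{\sqrt N}.$$
The posterior is $e^\Lambda d\Pi/\mathcal D$, where $\mathcal D=\int e^\Lambda d\Pi$, $\Lambda=\sum_t\Lambda_t$, and
$$\Lambda_t=\frac\lambda2\langle Y_t-P_t,X_tX_t^\top-P_t\rangle-\frac\lambda4\|X_tX_t^\top-P_t\|_F^2 .$$
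Since $Y_t-P_t=E_t-\operatorname{diag}(P_t)$, on $\Omega$ we have
$$\Lambda_t=\sum_i\zeta_{it}^\top z_{it}-\frac\gamma{4n}\|S_t(z)\|_F^2+O\big(\|Z_t\|_F+N^{-1/2}\|Z_t\|_F^2\big).\tag{S.2}$$
We also use the identity
$$\frac\gamma{2n}\|U_tZ_t^\top+Z_tU_t^\top\|_F^2=\sum_iz_{it}^\top H_tz_{it}+\frac\gamma n\operatorname{tr}\{(U_t^\top Z_t)^2\}.\tag{S.3}$$

The *Procrustes frame* minimizes each $\|Z_t\|_F$. In this frame, $U_t^\top Z_t$ is symmetric and $\sum_t\|Z_t\|_F^2=nm\mathcal E(X)$. Lemma 5.4 of Tu et al. (2016) states that
$$\|XX^\top-X_0X_0^\top\|_F^2\ge2(\sqrt2-1)\,\sigma_{\min}^2(X_0)\min_{W\in\mathcal O_d}\|X-X_0W\|_F^2 .$$
In the Procrustes frame and on $\Omega$, it follows that
$$\|S_t(z)\|_F^2\ge cn\|Z_t\|_F^2,\qquad\Lambda_t\le\sum_i\zeta_{it}^\top z_{it}-c\|Z_t\|_F^2+C.\tag{S.4}$$

### A.2 Preliminary Lemmas

The first lemma bounds $\Lambda$ by a quadratic that separates over nodes.

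**Lemma S.1.** *There are a constant $c_0>0$ and a set $\mathcal W$ of pairs $(W,\mathcal T)$, where $W$ is a frame and $\mathcal T\subset\{1,\dots,m\}$, with the following properties. The set depends only on $n,m,d$, and $\log|\mathcal W|\le Cm\log n$. On $\Omega$, for every $X$ some pair satisfies*
$$\Lambda+c\delta nm\mathcal E\le\sum_i\Big(\zeta_i^\top z_i-\frac12z_i^\top H'z_i\Big)-cn\sqrt N\,|\mathcal T|+C_\delta m,$$
*where $H'_t=(1-\delta)H_t$ for $t\notin\mathcal T$ and $H'_t=c_0H_t$ for $t\in\mathcal T$.*

*Proof.* Start with the Procrustes frame and set $\mathcal T=\{t:\|Z_t\|_F^2>n\sqrt N\}$.

For $t\notin\mathcal T$, the last term of $S_t(z)$ has norm at most $N^{-1/4}\sqrt n\|Z_t\|_F$, and the last term of (S.3) is nonnegative. Hence
$$\frac\gamma{4n}\|S_t(z)\|_F^2\ge\frac{1-o(1)}2\sum_iz_{it}^\top H_tz_{it}.$$
Insert this in (S.2) and use $C\|Z_t\|_F\le c\delta\|Z_t\|_F^2+C_\delta$. For $t\in\mathcal T$, use (S.4) and split $c\|Z_t\|_F^2$ into three parts. These supply the quadratic form, the term in $\mathcal E$, and the penalty $cn\sqrt N$.

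Finally, round each $W_t$ to a fixed $n^{-3}$-net of $\mathcal O_d$. This moves $Z_t$ by at most $Cn^{-2}(1+\|Z_t\|_F)$. It changes the $t$-th summand on the right by at most $Cn^{-1}(1+\|Z_t\|_F^2)$, which is absorbed. ∎

The rows $\zeta_i$ are dependent, but each edge enters only two of them. Finner's (1992) inequality therefore gives
$$\mathbb E\prod_if_i(\zeta_i)\le\prod_i\{\mathbb Ef_i(\zeta_i)^2\}^{1/2}\qquad(f_i\ge0).\tag{S.5}$$

**Lemma S.2.** *(i) For all $w\in\mathbb R^{md}$,*
$$\mathbb E(e^{w^\top\zeta_i}1_{\Omega_i})\le\exp\{w^\top(\Psi_i+\delta I)w/2\}.$$

*(ii) Consider at most $e^{C(n+m)\log n}$ deterministic collections $(\Sigma_i,w_i)_{i\le n}$ with $0\preceq\Sigma_i\preceq CI$. With high probability, all of them satisfy*
$$\sum_i(\zeta_i^\top\Sigma_i\zeta_i+2w_i^\top\zeta_i)\le\sum_i\big\{\operatorname{tr}(\Sigma_i\Psi_i)+C\delta(\operatorname{tr}\Sigma_i+\|w_i\|^2)\big\}+C_\delta(n+m)\log n.$$

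*Proof.* (i) The expectation factorizes over $t$. A centered Bernoulli variable with variance $v$ has moment generating function at most $\exp(v\theta^2e^{|\theta|}/2)$. This proves the bound for a factor with $\|w_t\|\le c\delta\sqrt N$. For the other factors, on $\Omega_i$ we have $w_t^\top\zeta_{it}\le C\sqrt{\log n}\,\|w_t\|=o(\|w_t\|^2)$.

(ii) For a standard Gaussian vector $g$, we have $e^{\delta\zeta^\top\Sigma\zeta}=\mathbb E_g\exp(\sqrt{2\delta}\,g^\top\Sigma^{1/2}\zeta)$. By (i), the expectation of $\exp\{\delta(\zeta_i^\top\Sigma_i\zeta_i+2w_i^\top\zeta_i)\}1_{\Omega_i}$ is therefore at most the untruncated expectation under $N(0,\Psi_i+\delta I)$. The logarithm of the latter is at most
$$\delta\operatorname{tr}(\Sigma_i\Psi_i)+C\delta^2(\operatorname{tr}\Sigma_i+\|w_i\|^2).$$
Apply (S.5), Markov's inequality and a union bound. ∎

The next lemma will force the frame to vary slowly. For a sequence of vectors, or of matrices with the Frobenius norm, let
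$$\operatorname{osc}(f)=\max_{1\le j<m}\frac1j\sum_{t\le m-j}\|f_{t+j}-f_t\|^2,\qquad J_h(f)=\min_g\big\{\|f-g\|^2+h^{2r}\|Dg\|^2\big\}.$$

**Lemma S.3.** *If $\max_t\|f_t\|\le C_0$, $h\ge1$ and $0<\nu\le1/2$, then*
$$\operatorname{osc}(f)\le C\{1+\nu m/h+\nu^{-4}J_h(f)\}.$$

*Proof.* Let $D_1$ denote first differences. For integers $2\le l\le m$,
$$\|D_1g\|^2\le Cl^{-2}(\|g\|^2+l^{2r}\|Dg\|^2).$$
This is trivial for $r=1$. For $r=2$, consider a window of $l$ points and write $g=p+e$, with $p$ affine and equal to $g$ at the first two points. On the window, $\|D_1e\|\le l\|Dg\|$, $\|e\|\le l^2\|Dg\|$ and $\|D_1p\|\le Cl^{-1}\|p\|$. Sum over windows with bounded overlap that cover all consecutive pairs.

Now let $g$ attain $J_l(f)$. Since $J_l(f)\le\|f\|^2\le Cm$, we obtain $\|D_1g\|^2\le Cm/l^2$. Hence
$$\sum_t\|f_{t+j}-f_t\|^2\le C\min\{m,\ J_l(f)+j^2m/l^2\}\le C\{J_l(f)+jm/l\}.$$
Take $l=\min(m,\lceil h/\nu\rceil)$, for which $J_l\le C\nu^{-4}J_h$. ∎

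The last lemma evaluates traces and determinants in an arbitrary frame. Put
$$\Sigma_s^W=(WA_sW^\top+H)^{-1},\qquad\mathcal L^W(s)=(m-r)d\log s-\log\det\Sigma_s^W,\qquad\Xi=1+\operatorname{osc}(W)+\operatorname{osc}(H).$$

**Lemma S.4.** *Let $s>0$, $\chi=\chi(s)$ and $e=\chi^{2/3}\Xi^{1/3}$. Then $\operatorname{tr}\Sigma_s^W\le C(1+\chi)$. For block diagonal $M$ with $\|M\|\le C$,*
$$\|\Sigma_s^W-\Sigma_s^I\|_*+\Big|\operatorname{tr}(\Sigma_s^WM)-\sum_t\operatorname{tr}\{R_s(H_t)M_t\}\Big|\le C(1+e)\le\delta\chi+C_\delta\Xi .$$
*Moreover, $|\mathcal L^W(s)-\ell(s)|\le\delta\ell(s)+C_\delta(\Xi+\log n)$.*

*Proof.* On an interval of length $l$, periodic boundary conditions change $A_s$ by bounded rank and make it circulant, with eigenvalues $\omega(2\pi j/l)/s$. Add a constant block $\bar H$ and invert. The diagonal blocks of the inverse are Riemann sums of a function of bounded variation, so they equal $R_s(\bar H)+O(1/l)$. Taking $l=m$ and $\bar H=cI$ proves the first claim. It also proves the second when $\chi<27\Xi$.

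Otherwise, split time into intervals of length comparable to $l=m/e\ge3m/\chi$. On each interval, freeze $(W_t,H_t)$ at the time point that minimizes the total squared deviation, and call the result $(\bar W,\bar H)$. Bounding the minimum by the average gives
$$\|W-\bar W\|_F^2+\|H-\bar H\|_F^2\le Cl\,\Xi .$$
Let $\bar A$ be the direct sum of the circulant versions of $A_s$, and put
$$\Sigma_1=(\bar A+W^\top HW)^{-1},\qquad\Sigma_2=(\bar A+\bar W^\top\bar H\bar W)^{-1}.$$
Both have trace at most $C\chi$. Since $\operatorname{rank}(A_s-\bar A)\le Ce$, we have $\|\Sigma_s^W-W\Sigma_1W^\top\|_*\le Ce$.

The diagonal blocks of $\Sigma_2$ are $O(\chi/m)$. So for block diagonal $Q$ with $\|Q\|_F^2\le Cl\Xi$,
$$\sqrt\chi\,\|Q\Sigma_2^{1/2}\|_F\le C\chi\sqrt{l\Xi/m}=Ce .$$
Apply this with $Q=W-\bar W$, and with $Q=\Sigma_2^{-1}-\Sigma_1^{-1}$ in the identity $\Sigma_1-\Sigma_2=\Sigma_1Q\Sigma_2$. Using $\|AB\|_*\le\|A\|_F\|B\|_F$, we obtain
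$$\|W\Sigma_1W^\top-\bar W\Sigma_2\bar W^\top\|_*\le Ce .$$
Because $\bar W$ commutes with $\bar A$, we have $\bar W\Sigma_2\bar W^\top=(\bar A+\bar H)^{-1}$. The same argument shows that this matrix is within $Ce$ of $\Sigma_s^I$. Its diagonal blocks are $R_s(\bar H_t)+O(1/l)$. By (S.1) and the Cauchy–Schwarz inequality, replacing $\bar H_t$ by $H_t$ costs at most $Ce$ in total. This proves the second claim.

For the determinant, note that
$$s\,\partial_s\mathcal L^W=\operatorname{tr}(\Sigma_s^WH)-rd,\qquad s\,\partial_s\ell=\sum_t\operatorname{tr}\{R_s(H_t)H_t\}.$$
For $s\le m^{-2r}$, both $\mathcal L^W$ and $\ell$ are $O(\log m)$. Indeed, $\mathcal L^W$ is monotone in $H$, and for $H=cI$ it equals $\log\det(DD^\top+csI)+rd\log c$. In one latent dimension, $\det(DD^\top)$ is $m$ or $m^2(m^2-1)/12$. Also $\operatorname{tr}\{(DD^\top)^{-1}\}\le Cm^{2r}$, since repeated summation is a right inverse of $D$.

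Now integrate the difference of the derivatives with respect to $\log s$. The range from $m^{-2r}$ to $\min(s,1/\delta)$ contributes at most $C_\delta(\log m+e)$. Beyond $1/\delta$, both traces are $md-O(m/s)$, so that range contributes at most $C\delta m+rd\log s\le C\delta\ell(s)$. Young's inequality and a rescaling of $\delta$ finish the proof. ∎

### A.3 Bounds on the Marginal Likelihood

For $(W,\mathcal T)\in\mathcal W$, define the cost of following the true trajectory in the frame $W$ by
$$B_i=\min_z\big\{z^\top H'z+\|DW^\top(a_i+z)\|^2/s_i\big\}.$$

**Lemma S.5.** *With high probability, simultaneously for all $s\in(0,\infty)^n$,*
$$\begin{aligned}2\log\int e^{\Lambda+c\delta nm\mathcal E}\,\Pi(dX\mid s)\le{}&-\sum_i\{F_i(s_i)-C\delta\ell(s_i)\}+\delta\sum_iK_i+C_\delta(n+m)\log n\\&-\min_{\mathcal W}\Big\{(1-C\delta)\sum_iB_i+n\sqrt{\log N}\,(\Xi+|\mathcal T|)\Big\}.\end{aligned}$$

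*Proof.* Apply Lemma S.1 and sum over $\mathcal W$. For a fixed pair, the integral factorizes over nodes. Let $\Sigma_i=(WA_{s_i}W^\top+H')^{-1}$ and $w_i=\Sigma_iH'a_i-a_i$. This $w_i$ attains $B_i$, so $\|w_i\|^2\le CB_i$. Bound the density of the first $r$ positions by $(2\pi)^{-rd/2}$ and complete the square. Twice the logarithm of the $i$-th factor is then at most
$$\log\det\Sigma_i-(m-r)d\log s_i+\zeta_i^\top\Sigma_i\zeta_i+2w_i^\top\zeta_i-B_i .$$

The matrix $\Sigma_i$ increases with $s_i$ and has trace at most $Cm$. Its range therefore has an $n^{-C}$-net of polynomial size in nuclear norm. Since $w_i$ is affine in $\Sigma_i$, and $\|a_i\|$ and $\|\zeta_i\|$ are polynomially bounded on $\Omega$, Lemma S.2(ii) holds uniformly over $\mathcal W$ and $s$.

Replacing $H'$ by $H$ changes $\Sigma_i$ by at most $C\delta\{1+\chi(s_i)\}+C|\mathcal T|$ in nuclear norm, by the resolvent identity. The same bound holds for $\log\det\Sigma_i$, by concavity of the log determinant. Lemma S.4 now bounds the sum over nodes by
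$$-\sum_i\{F_i(s_i)-C\delta\ell(s_i)+(1-C\delta)B_i\}+C_\delta n\Xi+Cn|\mathcal T|+C_\delta(n+m)\log n .$$
The penalty $cn\sqrt N|\mathcal T|$ from Lemma S.1 absorbs the terms in $|\mathcal T|$. To absorb the terms in $\Xi$, it suffices to show that
$$n\Xi\le Cn+\frac C{\log N}\sum_i\{K_i+\ell(s_i)+B_i\}.\tag{S.6}$$

By (A1),
$$cn\|W_{t'}-W_t\|_F^2\le\sum_i\|(W_{t'}-W_t)^\top u_{it}\|^2,\qquad n\|H_{t'}-H_t\|_F^2\le C\sum_i\|u_{it'}-u_{it}\|^2 .$$
The triangle inequality then gives $n\Xi\le n+C\sum_i\{\operatorname{osc}(u_i)+\operatorname{osc}(W^\top u_i)\}$. Apply Lemma S.3 with $\nu=N^{-1/10}$.

- With the $h$ that attains $K_i$, we get $\operatorname{osc}(u_i)\le C(1+\nu K_i)$.
- If $s_i\le\sqrt N$, take $h=m/\chi(s_i)$. Then $J_h(W^\top u_i)\le CB_i/\sqrt N$, so $\operatorname{osc}(W^\top u_i)\le C\{1+\nu\chi(s_i)+\nu B_i\}$.
- If $s_i>\sqrt N$, then $\operatorname{osc}(W^\top u_i)\le Cm\le C\ell(s_i)/\log N$.

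These bounds prove (S.6). ∎

**Lemma S.6.** *Let $s_i^\circ\in[m^{-2r},C]$ and $b_i\in\mathbb R^{md}$ be deterministic, with $\|b_{it}\|\le C\sqrt N$. Put*
$$\mathcal Q=\sum_i\frac{\|D(a_i+b_i)\|^2}{s_i^\circ}+\frac\gamma{2n}\sum_t\|S_t(b)\|_F^2,\qquad\mathcal M=\mathcal Q+\sum_i\{\chi(s_i^\circ)+\|b_i\|^2+K_i\}.$$
*Let $\mathcal S=\{s:1\le s_i/s_i^\circ\le1+1/m\text{ for all }i\}$. With high probability,*
$$2\log\int_{s\in\mathcal S}e^\Lambda d\Pi\ge-\sum_iF_i(s_i^\circ)-\mathcal Q-\delta\mathcal M-C_\delta(n+m)\log n .$$

*Proof.* The set $\mathcal S$ has prior mass at least $n^{-Cn}$. On it, $\Pi(dX\mid s)\ge e^{-nd/2}\Pi(dX\mid s^\circ)$, so we may fix $s=s^\circ$. Use the identity frame, and set
$$\Sigma_i=\Sigma^I_{s_i^\circ},\qquad\xi_i=\Sigma_i\zeta_i+\Sigma_i^{1/2}g_i,\qquad y_i=a_i+b_i+\xi_i,$$
with independent standard Gaussian vectors $g_i$. Let $\mathbb Q$ be the law of $y$ given the data. It suffices to prove the bound for $2\Lambda+2\log\{d\Pi(\cdot\mid s^\circ)/d\mathbb Q\}$ with high joint probability. In that case, with high probability over the data, it holds on a set of $\mathbb Q$-measure at least $1/2$.

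The stacked vector $\zeta$ equals $\mathsf J\tilde E$, where $\tilde E$ lists the independent variables $E_{ij,t}/\sqrt\rho$. These have bounded variances and fourth moments $O(1/\rho)$. The matrix $\mathsf J$ has bounded norm, and its columns have squared norm $O(1/n)$. Therefore $\operatorname{Cov}(\zeta)\preceq CI$ and $\operatorname{Cov}(\xi)\preceq C\operatorname{diag}(\Sigma_i)$. The variance formula for quadratic forms gives
$$\operatorname{Var}\Big(\sum_i\zeta_i^\top\Sigma_i\zeta_i\Big)\le C(1+N^{-1})\sum_i\operatorname{tr}\Sigma_i\le C\mathcal M .$$
The covariance bound shows that $\|\xi\|^2$ and $\sum_t\|\sum_iu_{it}\xi_{it}^\top\|_F^2$ are $O_P(\mathcal M)$. By Lemma S.2(i), $\max_{i,t}\|\xi_{it}\|=O_P(\sqrt{\log n})=o_P(\sqrt N)$.

Write $b_{\cdot t}$ and $\xi_{\cdot t}$ for the corresponding $n\times d$ matrices. Then $\|S_t(b)\|_F\le C\sqrt n\|b_{\cdot t}\|_F$, and
$$S_t(b+\xi)=S_t(b)+U_t\xi_{\cdot t}^\top+\xi_{\cdot t}U_t^\top+o_P(\sqrt n)(\|b_{\cdot t}\|_F+\|\xi_{\cdot t}\|_F),$$
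uniformly in $t$. The cross terms
$$\sum_i\zeta_i^\top b_i,\qquad\frac1n\sum_t\langle S_t(b)U_t,\xi_{\cdot t}\rangle,\qquad\sum_i(a_i+b_i)^\top A_{s_i^\circ}\xi_i$$
are centered with variance $O(\mathcal M)$. They are $o_P(\mathcal M)$ because $\mathcal M\ge n$. By (S.2) and (S.3), up to errors $o_P(\mathcal M)+O\{(n+m)\log n\}$,
$$2\Lambda=\sum_i(2\zeta_i^\top\xi_i-\xi_i^\top H\xi_i)-\frac\gamma{2n}\sum_t\|S_t(b)\|_F^2,$$
$$2\log\frac{d\Pi(\cdot\mid s^\circ)}{d\mathbb Q}=\sum_i\Big\{\xi_i^\top H\xi_i-2\zeta_i^\top\xi_i+\zeta_i^\top\Sigma_i\zeta_i-\mathcal L^I(s_i^\circ)-\frac{\|D(a_i+b_i)\|^2}{s_i^\circ}\Big\}.$$
Here the densities of the initial positions contribute $O(n\log n)$. Add the two displays and replace $\sum_i\zeta_i^\top\Sigma_i\zeta_i$ by its mean. Then apply Lemma S.4, noting that $n\Xi\le Cn+o(1)\sum_iK_i$ in the identity frame, by Lemma S.3. ∎

### A.4 Proof of the Main Result

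*Part (a), upper bound.* Let $(h_i,f_i)$ attain $K_i$. Apply Lemma S.6 with $s_i^\circ=h_i^{-2r}$ and $b_i=\sqrt N(f_i-u_i)$. Then $\mathcal M\le C\sum_iK_i$ and $F_i(s_i^\circ)\le CK_i$, so with high probability
$$\log\mathcal D\ge-Cnm\epsilon_n.\tag{S.7}$$
If $\lambda\le(1-\eta)\lambda_i^*$, then $F_i\ge\eta\ell$ by (3). For every node, $F_i\ge\ell-Cm$. For small $\delta$, Lemma S.5 thus gives
$$\log\int e^{\Lambda+c\delta nm\mathcal E}d\Pi\le Cnm(\pi^-+\epsilon_n).$$
Combine this with (S.7) and Markov's inequality.

*Part (a), lower bound.* The function $1-F_i(s)/\ell(s)$ has supremum $\lambda/\lambda_i^*$. It tends to zero as $s\to\infty$ and converges as $s\to0$, in both cases uniformly in $i$ and $n$. Hence each node counted in $\pi^+$ has a point $s_i^\circ\in[c,C]$ with $F_i(s_i^\circ)\le-\eta\ell(s_i^\circ)/2\le-cm$. Use these scales for those nodes and keep all the other choices above. Since $h_i\ge1$, we still have $\mathcal Q\le C\sum_iK_i$. Lemma S.6 with small $\delta$ gives
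$$\log\mathcal D\ge nm(c\pi^+-C\epsilon_n).\tag{S.8}$$

The Procrustes frame does not depend on the data. For fixed $X$, (S.4), (S.5) and Lemma S.2(i) therefore give $\mathbb E(e^\Lambda1_\Omega)\le\exp\{Cnm\mathcal E(X)+Cm\}$. By Fubini's theorem and Markov's inequality, for any deterministic $x\ge0$,
$$\int_{\mathcal E\le x}e^\Lambda d\Pi\le\exp\{Cnm(x+\epsilon_n)\}$$
with high probability. Comparing this with (S.8) proves the lower bound.

*Part (b).* Nonnegativity of the Kullback–Leibler divergence and (S.8) give $\mathbb E(\Lambda\mid Y)\ge\log\mathcal D\ge cnm$. Let $Q_t$ project onto the orthogonal complement of the columns of $U_t$. Put $M_t=Y_t-P_t-Q_t(Y_t-P_t)Q_t$. This matrix has rank at most $2d$, so $\|M_t\|_F\le C\sqrt N$ on $\Omega$.

Since $Q_tS_t(z)Q_t=Q_tZ_tZ_t^\top Q_t/\sqrt N$, the remaining part of $Y_t-P_t$ contributes $O(N^{-1/2}\|Z_t\|_F^2)$ to $\Lambda_t$. By (S.4), the negative quadratic term dominates it. Hence $\Lambda_t\le\frac\lambda2\langle M_t,X_tX_t^\top-P_t\rangle$ for all $X$. Taking posterior means,
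$$cnm\le C\lambda\sqrt{mN}\Big(\sum_t\|\hat P_t-P_t\|_F^2\Big)^{1/2},$$
which is the claim because $\lambda\asymp n/N$.

*Part (c).* Fix $\varepsilon>0$. We have $|F_i|\le C\chi$ for $s\le1$ and $F_i>0$ for large $s$. So there are points $s_i^\circ$ in a fixed compact subset of $(0,\infty)$ with $F_i(s_i^\circ)\le\inf F_i+\varepsilon m$. Lemma S.6, with the same $b_i$, gives $2\log\mathcal D\ge-\sum_i\inf F_i-2\varepsilon nm$.

In Lemma S.5, use $F_i-C\delta\ell\ge(1-C\delta)F_i-C\delta m$ and $|\inf F_i|\le Cm$. For small $\delta$, the set where $\sum_i\{F_i(s_i)-\inf F_i\}\ge4\varepsilon nm$ then has posterior mass at most $e^{-\varepsilon nm/2}$.

*Part (d).* Define $\Lambda$ at the learning rate $1/\bar v$, and let $\theta=\lambda\bar v$. The default posterior is proportional to $e^{\theta\Lambda}\,d\Pi\,d\Gamma(\theta)$. Here $\Gamma$ is a gamma law with shape $\{1+o(1)\}n^2m/4$. Its mean is $1+o_P(1)$, because $\sum_t\|Y_t-P_t\|_F^2=\{1+o_P(1)\}n^2m\bar v$.

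Let $\mathcal D(\theta)=\int e^{\theta\Lambda}d\Pi$ and $\theta_\pm=1\pm\eta/4$. For $\theta\in[\theta_-,\theta_+]$,
$$\mathcal D(\theta)\ge\mathcal D(\theta_-)^{\theta/\theta_-},\qquad e^{\theta\Lambda}\le e^{\theta_-\Lambda}+e^{\theta_+\Lambda},$$
the first by Jensen's inequality. Apply the estimates of part (a) at $\theta_\pm$ with margin $\eta/2$. The conclusion of (a) then holds conditionally on $\theta$, uniformly over this interval.

By (S.4), $\Lambda\le Cnm$ on $\Omega$. The values of $\theta$ outside the interval thus contribute at most
$$\int_{|\theta-1|>\eta/4}e^{C\theta nm}\,d\Gamma\le e^{-cn^2m}.$$
The normalizing constant is at least $e^{-Cnm}$ by (S.7), so their posterior mass vanishes. ∎

## B Proof of Theorem 2

We first show that the ASE is uniformly consistent, using the leave-one-out method of Abbe et al. (2020).

**Lemma S.7.** *There are $W_t\in\mathcal O_d$ with $\max_{i,t}\|\hat x_{it}-W_t^\top x_{0it}\|=o_P(\sqrt\rho)$.*

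*Proof.* Work on $\Omega$ and drop the index $t$. The top $d$ eigenvalues of $Y$ have order $N$, and the rest are $O(\sqrt N)$. So $\|\hat X\hat X^\top-P\|_F\le C\sqrt N$, and $\|\hat X-X_0W\|_F\le C$ for some $W$. Let $E_i$ be the $i$-th row of $E$. The identity $\hat X=Y\hat X\hat G^{-1}$ gives
$$\|\hat x_i-W^\top x_{0i}\|\le C\sqrt{\rho/N}+CN^{-1}(\|E_i\hat X\|+\|\hat x_i\|).$$
It suffices to prove $\|E_i\hat X\|=o(N)\max_j\|\hat x_j\|$. Equivalently, we need $\|E_iQ\|=o(N)\beta$, where $Q$ holds the top $d$ eigenvectors and $\beta$ is its largest row norm.

Define $Q^{(i)}$ in the same way after setting the $i$-th row and column of $E$ to zero. Let $\Delta_i$ be its Procrustes distance from $Q$. The matrix $Q^{(i)}$ is independent of $E_i$, and its largest row norm lies between $n^{-1/2}$ and $\beta+\Delta_i$. Bernstein's inequality gives
$$\|E_iQ^{(i)}\|\le C\sqrt{N\log n}\,(\beta+\Delta_i)$$
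for all $i$ and $t$ with high probability. The Davis–Kahan theorem gives $N\Delta_i\le C\|E_iQ^{(i)}\|+C\sqrt N(\beta+\Delta_i)$. Hence $\Delta_i=o(\beta)$, and $\|E_iQ\|\le\|E_iQ^{(i)}\|+C\sqrt N\Delta_i=o(N)\beta$. ∎

By Lemma S.7, (S.1) and the rotation invariance of the trace,
$$F_i(s)+\hat\phi_i(s)=\sum_t\operatorname{tr}\{L(sH_t)-T(sH_t)\}+o_P(1)\chi(s)\tag{S.9}$$
uniformly in $i$ and $s$. Since $L\ge2T$, this is at least $\ell(s)/3$ with high probability.

The correction multiplies the unnormalized posterior by $\exp\{-\frac12\sum_i\hat\phi_i(s_i)\}$. Lemma S.5 holds simultaneously for all $s$, and Lemma S.6 uses only $s\in\mathcal S$. Both therefore remain valid with $F_i$ replaced by (S.9). The proof of the upper bound in Theorem 1(a) now applies with $\eta=1/3$ and $\pi^-=0$. ∎

## C Proof of Theorem 3

Put $s_{0i}=n\tau_i^2$, $s_*=n\tau^2$ and $\chi_*=\chi(s_*)$. By (B), $(n+m)\log n=o(n\chi_*)$ and $\max_{i,\,t\le Cm}\|u_{it}-\mu_i\|=o_P(1)$. We may thus apply Section A conditionally on the trajectories, with a large enough $C_0$.

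Let $\bar H=\lambda G/n$, repeated over time when needed, and let $\psi_i=m\operatorname{tr}T(s_{0i}\bar H)\asymp\chi_*$. By (S.1) and the expansions of $L$ and $T$ at zero, with high probability
$$F_i\ge\frac\eta2\ell,\qquad F_i(xs_{0i})=\psi_i\{(2r-\kappa_i)x^{1/(2r)}+o(1)\},\tag{S.10}$$
uniformly in $i$ and in bounded $x$. Also $0\le\kappa_i\le2r(1-\eta)$. By (S.9), the corrected criterion satisfies (S.10) with $\kappa_i=1$ and $\eta=1/2$. The argument below therefore proves part (c) as well.

Define
$$\varphi_i(x)=(2r-\kappa_i)x^{1/(2r)}+x^{1/(2r)-1}.$$
Its unique minimizer is $q_i$.

### C.1 The Scales

*Lower bound on the normalizing constant.* For $s=xs_{0i}$, let
$$\bar\Sigma=(A_s+\bar H)^{-1},\qquad M_0=A_s-A_s\bar\Sigma A_s=\bar H-\bar H\bar\Sigma\bar H .$$
Since $Da_i\sim N(0,s_{0i}I)$, the variable $a_i^\top M_0a_i$ is a quadratic form in a standard Gaussian vector, with a matrix of norm at most $1/x$. By Lemma S.4,
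$$\mathbb E(a_i^\top M_0a_i)=x^{-1}\{\operatorname{tr}(\bar\Sigma\bar H)-rd\}=\psi_i\{x^{1/(2r)-1}+o(1)\},\tag{S.11}$$
uniformly for $x$ in compact subsets of $(0,\infty)$.

Take $s_i^\circ=q_is_{0i}$ and $b_i=-\bar\Sigma A_{s_i^\circ}a_i$. The $b_i$ are independent centered Gaussian vectors with covariance at most $C\bar\Sigma$. Thus $\max_{i,t}\|b_{it}\|=O_P(\sqrt{\log n})$, and both $\|b\|^2$ and $\sum_t\|\sum_i\mu_ib_{it}^\top\|_F^2$ are $O_P(n\chi_*)$. By (S.3),
$$\mathcal Q=\sum_ia_i^\top M_0a_i+o_P(n\chi_*).$$
The choice $f=u_i+b_i/\sqrt N$ also shows that $\sum_iK_i\le Cn\chi_*$ with high probability. Lemma S.6, (S.10), (S.11) and Chebyshev's inequality give
$$2\log\mathcal D\ge-\sum_i\psi_i\varphi_i(q_i)-o_P(n\chi_*).\tag{S.12}$$

*A uniform lower bound on the costs $B_i$.* Fix $C_1>1$ and write $x_i=s_i/s_{0i}$. We claim that, with high probability,
$$\sum_{i\in\mathcal I}B_i\ge\sum_{i\in\mathcal I}\psi_ix_i^{1/(2r)-1}-C\delta n\chi_*-C_\delta n(\Xi+|\mathcal T|)\tag{S.13}$$
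for all pairs in $\mathcal W$, all sets of nodes $\mathcal I$, and all $x_i\in[1/C_1,C_1]$.

Let $\tilde H_t=\bar H$ for $t\notin\mathcal T$ and $\tilde H_t=c_0\bar H$ for $t\in\mathcal T$. Since $H'\succeq(1-2\delta)\tilde H$, we have $B_i\ge(1-2\delta)a_i^\top Ma_i$ for the deterministic matrix
$$M=\tilde H-\tilde H(WA_{s_i}W^\top+\tilde H)^{-1}\tilde H,\qquad0\preceq M\preceq CI .$$
Replacing $\tilde H$ by $\bar H$ changes $M$ by rank at most $C|\mathcal T|$. Lemma S.4 therefore gives $\|M-M_0\|_*\le C(\chi_*^{2/3}\Xi^{1/3}+|\mathcal T|)$.

Let $\Gamma=\operatorname{Cov}(a_i)$, and obtain $\Gamma'$ by capping its eigenvalues at a level $C_2$. On its range, $\Gamma$ is the inverse of a principal submatrix of $A_{s_{0i}}$. By interlacing, the number of capped eigenvalues is at most
$$2\operatorname{tr}\{(A_{s_{0i}/C_2}+I)^{-1}\}\le C(1+\chi_*C_2^{-1/(2r)}).$$
Since $\Gamma^{1/2}M_0\Gamma^{1/2}\preceq C_1I$, we can choose $C_2$, depending on $\delta$, so that $\operatorname{tr}\{M_0(\Gamma-\Gamma')\}\le\delta\chi_*$. The mean of $a_i$ is constant in time and is annihilated by $M_0$, so $\operatorname{tr}(M_0\Gamma)$ equals (S.11). Young's inequality now yields
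$$\operatorname{tr}(M\Gamma')\ge\psi_ix_i^{1/(2r)-1}-3\delta\chi_*-C_\delta(\Xi+|\mathcal T|).$$

By Anderson's (1955) inequality, $a_i^\top Ma_i$ is stochastically larger than the same form in an $N(0,\Gamma')$ vector. The $a_i$ are independent. A nonnegative quadratic form $Q$ in a standard Gaussian vector, with a matrix of norm at most $\beta$, satisfies
$$\mathbb P\{Q<(1-\delta)\mathbb EQ-\beta x/\delta\}\le e^{-x}$$
(Laurent and Massart, 2000, Lemma 1). Apply this to the sum over $\mathcal I$, with $x=C(n+m)\log n=o(n\chi_*)$. Take a union bound over $\mathcal W$, over $\mathcal I$, and over a grid of mesh $\delta$ for each $x_i$. Since $B_i$ decreases in $s_i$, this proves (S.13).

*Conclusion.* Choose $C_1$ so large that both $\eta\,\ell(C_1s_{0i})/4$ and $\psi_iC_1^{1-1/(2r)}$ exceed $\psi_i\{\varphi_i(q_i)+1\}$ for all $i$. In Lemma S.5, treat the nodes as follows.

- If $x_i>C_1$, use the first bound in (S.10) and $B_i\ge0$.
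- If $x_i<1/C_1$, use $F_i-C\delta\ell\ge0$ and bound $B_i$ below by its value at $x_i=1/C_1$, to which (S.13) applies.
- Otherwise, use the expansion in (S.10) together with (S.13).

The term $n\sqrt{\log N}(\Xi+|\mathcal T|)$ absorbs the last term of (S.13). Thus, with high probability and for all $s$,
$$2\log\int e^\Lambda\Pi(dX\mid s)\le-\sum_i\psi_i\min\{\varphi_i(x_i),\varphi_i(q_i)+1\}-\delta\sum_i\ell(s_i)+C\delta n\chi_*.\tag{S.14}$$
If $|x_i-q_i|>\varepsilon$ for at least $\varepsilon n$ nodes, the first sum exceeds $\sum_i\psi_i\varphi_i(q_i)$ by at least $c_\varepsilon n\chi_*$. Take $\delta$ small and compare with (S.12). This proves part (a).

### C.2 The Forecasts

Let $r=1$, $h=\lceil s_*^{-1/2}\rceil$ and $m'=m-h$. Then $h\chi_*\sim m$ and $m'\sim m$. We first control the final position. With $Z_t$ in the Procrustes frame, put
$$\Theta_1=\sum_{t>m'}\|Z_t\|_F^2,\qquad\Theta_2=\frac1h\sum_{t>m'}\sum_i\frac{\|y_{im}-y_{it}\|^2}{hs_i}.$$
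Condition on $s$ and $X_1,\dots,X_{m'}$, and integrate the last $h$ positions under the prior. For small $c$, Jensen's inequality bounds the integral of $e^{2c\Theta_2}$ by $e^{Cn}$.

Next consider the integral of $\exp(2\sum_{t>m'}\Lambda_t+2c\Theta_1)$. Use (S.4) and round the frame as in Lemma S.1. For each rounded frame, we obtain a product of Gaussian integrals whose determinant factors are at most one. Drop the first increment from each exponent and maximize over $z$. Whatever the value of $X_{m'}$, the $i$-th integral is at most
$$\exp(2\zeta_i^\top\Sigma_i\zeta_i+2w_i^\top\zeta_i-B_i/2).$$
Here all quantities are formed on the last $h$ time points with $H'$ a small multiple of the identity. In particular, $\operatorname{tr}\Sigma_i\le C\{1+\chi(s_i)h/m\}$ and $\|w_i\|^2\le CB_i$.

Apply Lemma S.2(ii) as in the proof of Lemma S.5, and then the Cauchy–Schwarz inequality. The logarithm of the conditional integral of $\exp\{\sum_{t>m'}\Lambda_t+c(\Theta_1+\Theta_2)\}$ is at most
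$$o(1)\sum_i\ell(s_i)+C(n+m)\log n .$$
Now apply (S.14) to the first $m'$ networks and compare with (S.12). Since $\delta$ is arbitrary, $\Theta_1+\Theta_2=o_P(n\chi_*)$ under the joint law of the trajectories, the data and a posterior draw.

By averaging, some $t>m'$ satisfies
$$h\|Z_t\|_F^2+\sum_i\frac{\|y_{im}-y_{it}\|^2}{hs_i}=o_P(n\chi_*).$$
Choose the dyad $(i,j)$ uniformly at random. Part (a) gives $s_i=O_P(s_*)$, so $\|z_{it}\|^2$ and $\|y_{im}-y_{it}\|^2$ are both $o_P(ms_*)$. Also $\max_{t>m'}\|a_{im}-a_{it}\|^2=O_P(hs_*)$. Hence $\|W_tx_{im}-x_{0im}\|=o_P(\tau\sqrt m)$, and likewise for $j$. It follows that
$$x_{im}^\top x_{jm}-p_{ij,m}=o_P(\tau\sqrt{m\rho}),\qquad\|x_{im}\|^2=\rho\|\mu_i\|^2\{1+o_P(1)\}.\tag{S.15}$$

Let $\nu_{ij}^2=k\rho(\tau_i^2\|\mu_j\|^2+\tau_j^2\|\mu_i\|^2)\asymp k\rho\tau^2$. A forecast draw adds an independent $N(0,k\sigma_i^2I_d)$ vector to $x_{im}$, and likewise for $j$. The inner product of the two increments is $O_P(k\tau^2)=o_P(\nu_{ij})$. By part (a) and (S.15), the forecast change in the edge probability is therefore $\nu_{ij}\{\sqrt{q_{ij}}\,g+o_P(1)\}$, where $g$ is standard normal and independent of the data and the dyad.

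The interval for the change thus has endpoints $\nu_{ij}\{\pm z\sqrt{q_{ij}}+o_P(1)\}$. By the same expansion, the true change is $\nu_{ij}\{g'+o_P(1)\}$, with $g'$ standard normal and independent of the dyad. This gives the coverage formula for changes, in mean over dyads. When $k\asymp m$, the first error in (S.15) is $o_P(\nu_{ij})$, so the formula also holds for $p_{ij,m+k}$. ∎
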